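\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathbb{R}^e\!/\mathbb{R}\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dtr}{d_{\rm tr}}

\begin{document}

\title{Uniform Hit and Run Sampling from Tropical Polytopes:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the theorem of Yoshida, Miura and Barnhill that
vertex Hit and Run (HAR) with extrapolation samples uniformly from a tropical
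polytope. For the algorithms printed in their preprint the theorem is false:
on a triangle, the output lies on the boundary with probability at least $1/3$.
We replace the bent segment used in each iteration by a straight chord and
give a short proof that the resulting chain converges to the uniform
distribution on every full-dimensional tropical polytope, from every initial
point. The same proof shows that, from dimension two on, the original chain
always converges to a different distribution.
\end{abstract}

\section{Introduction}

A Hit and Run (HAR) sampler explores a set by repeatedly drawing a line through
its current point and moving to a random point of the set on that line.

In 1971, Turchin used lines parallel to the coordinate axes \cite{Turchin}.
Random directions were introduced by Boneh and Golan in 1979 \cite{BG} and by
Smith, who proved convergence to the uniform distribution in 1984 \cite{Smith}.
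In 2007, Andersen and Diaconis placed such samplers in a common framework of
conditional resampling \cite{AD}. In 2011, Diaconis, Lebeau and Michel analyzed
walks with finitely many directions in a convex polytope \cite{DLM}.
See \cite{KV} for recent convergence rates on convex bodies.

Tropical polytopes need not be convex in the ordinary sense. In 2022, Yoshida,
Miura and Barnhill proposed a sampler for them, the \emph{vertex HAR using
extrapolation} \cite[Algorithms 7 and 8]{YMB}. An iteration has three steps:
(1) split the vertices at random into two groups; (2) project the current point
onto the tropical convex hull of each group; and (3) move to a uniform point of
the tropical line segment joining the two projections. Their main theorem
asserts that this samples uniformly from a given tropical polytope, and they
give an argument for full-dimensional polytropes, the tropical polytopes that
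are also classically convex \cite[Theorems 3.21 and 3.25]{YMB}. The sampler was
later used for volume estimation \cite{BYM} and in the software package
\texttt{TML} \cite{TML}.

\emph{That theorem is false as stated, so we prove a corrected statement in its
place.} A tropical line segment bends, and beyond a bend it can run along the
boundary of the polytope. An excess of boundary samples is already reported in
the experiments of \cite{YMB}, and a similar effect in tree space is noted in
\cite{Bhatt}. We show that this bias survives in the limit.

Our correction keeps the random choice of vertices and the direction in which
the segment leaves the current point. We follow that direction forward to the
first bend and backward to the boundary, and sample from the resulting chord.
We call this \emph{straight extrapolation}. We prove the following.

\begin{theorem*}
Let $\cP\subset\T$ be a full-dimensional tropical polytope with any number of
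vertices, and start from any point of $\cP$. Select vertices as in either
Algorithm 7 or Algorithm 8 of \cite{YMB}.
\begin{enumerate}
\item[(a)] Vertex HAR with straight extrapolation converges to the uniform
distribution on $\cP$, geometrically fast in total variation.
\item[(b)] The original sampler also converges geometrically fast, but for
$e\geq3$ its limit is never uniform.
\end{enumerate}
\end{theorem*}

The proof of (a) has two steps. First, the chords partition $\cP$, so the
uniform distribution is stationary by Fubini's theorem; this is the standard
argument of \cite{AD}. Second, a coordinate that is nearly the lowest can always
be raised a little, and doing so repeatedly carries every initial point into one
fixed cube. This gives Doeblin's condition for both chains at once.
Minorizations of this kind are classical, and the closest one is
\cite[Proposition 2.2]{DLM}, for convex polytopes. In contrast with \cite{YMB},
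we need no cell decomposition, no induction on the number of vertices and no
ordinary convexity, and one argument serves both selection rules. No result of
\cite{YMB} is used.

All statements about \cite{YMB} refer to the arXiv preprint; we make no claim
about the text of the journal version or the code of \texttt{TML}. For a
polytope with $e$ vertices, our correction amounts to cutting the original
segment at its bends. We recall such a truncation from later work connected
with \cite{TML}, and claim no priority for that idea.

Section~\ref{sec:basics} fixes notation. Section~\ref{sec:sampling} presents the
original sampler with a counterexample, then the corrected sampler, and then the
proof of the theorem.

\section{Tropical Basics}\label{sec:basics}

We work in $\T\cong\R^{e-1}$ with $e\geq2$, and compute with representatives in
$\R^e$. We write $[e]=\{1,\ldots,e\}$, and $\one_I$ for the indicator vector of
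$I\subseteq[e]$. Braces around singletons are omitted in subscripts. The notions
below are standard; see \cite{DS}.

\begin{definition}[Tropical Operations and Metric]
For $x,y\in\R^e$ and $t\in\R$, let $x\oplus y$ be the coordinatewise maximum,
let $t\odot x:=x+t\one$, and let
\[
\dtr(x,y):=\max(x-y)-\min(x-y).
\]
\end{definition}

\begin{definition}[Tropical Polytope]
The tropical polytope with vertices $v^1,\ldots,v^s$ is the compact set
\[
\cP:=\{a_1\odot v^1\oplus\cdots\oplus a_s\odot v^s \mid a_1,\ldots,a_s\in\R\}
\subset\T .
\]
It is \emph{full-dimensional} if its Lebesgue measure is positive. In that case
the \emph{uniform distribution} $\mu$ is normalized Lebesgue measure on $\cP$.
\end{definition}

From now on $\cP$ is full-dimensional and $D$ is its diameter in $\dtr$. Note
that $\cP$ is closed under $\oplus$ and $\odot$. We also put
\[
H:=\{y\in\cP\mid y-v^l\text{ has two equal coordinates for some }l\}.
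\]
This set lies in finitely many hyperplanes, so $\mu(H)=0$.

\begin{definition}[Projection]
For a nonempty set $U\subseteq[s]$, let
\[
\pi_U(x):=\bigoplus_{l\in U}\min(x-v^l)\odot v^l,
\qquad
I_U(x):=\{i\in[e]\mid \pi_U(x)_i=x_i\}.
\]
\end{definition}

Thus $\pi_U(x)\in\cP$ and $\pi_U(x)\leq x$. The set $I_l(x)$ consists of the
coordinates at which $x-v^l$ is smallest, and $I_U(x)=\bigcup_{l\in U}I_l(x)$.
If $x=\bigoplus_l a_l\odot v^l$, then $a_l\leq\min(x-v^l)$ for all $l$, and so
$x\leq\pi_{[s]}(x)$. Therefore
\begin{equation}\label{eq:member}
x\in\cP\iff\pi_{[s]}(x)=x\iff I_1(x)\cup\cdots\cup I_s(x)=[e].
\end{equation}

We use one fact about Markov chains. It holds because its hypothesis makes
$K^N$ contract total variation distances by the factor $1-\varepsilon$.

\begin{theorem}[Doeblin; see {\cite[Chapter 16]{MT}}]\label{thm:doeblin}
Let $K$ be a Markov kernel. Suppose there are $N\geq1$, $\varepsilon>0$ and a
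probability measure $\nu$ such that $K^N(x,\cdot)\geq\varepsilon\nu$ for all
$x$. Then $K$ has a unique stationary distribution $\rho$, and for all $x$
and $n$,
\[
\sup_A|K^n(x,A)-\rho(A)|\leq(1-\varepsilon)^{\lfloor n/N\rfloor}.
\]
\end{theorem}

\section{Sampling from a Tropical Polytope}\label{sec:sampling}

Fix a distribution on the nonempty proper subsets $U\subset[s]$ that gives every
singleton probability at least $p>0$. Algorithm 7 of \cite{YMB} draws a uniform
singleton, and Algorithm 8 draws a uniform nonempty proper subset. We say that a
random number has \emph{density at least $c$} on an interval if its law
dominates $c$ times Lebesgue measure on that interval.

\subsection{Vertex HAR Sampling with Extrapolation}

Algorithm~\ref{alg:old} restates the sampler of \cite{YMB}.

\begin{algorithm}[H]
\caption{One iteration of vertex HAR with extrapolation}\label{alg:old}
\begin{algorithmic}
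\State {\bf Input:} A point $x\in\cP$.
\State {\bf Output:} A random point $y\in\cP$.
\State Draw $U$, and set $u:=\pi_U(x)$ and $w:=\pi_{[s]\setminus U}(x)$.
\State Draw $t$ uniformly from $[\min(w-u),\max(w-u)]$.
\State \Return $y:=t\odot u\oplus w$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:old}
Given $U$, the number $t$ in Algorithm~\ref{alg:old} has density at least $1/D$
on $[0,\max(x-u)]$. For $t$ in this interval, $y=t\odot u\oplus x$.
\end{lemma}
\begin{proof}
By \eqref{eq:member} we have $u\oplus w=x$, so
$t\odot u\oplus w=t\odot u\oplus x$ for $t\geq0$. Each of $u$ and $w$ is at most
$x$, with equality in some coordinate. Hence
$\min(w-u)\leq0\leq\max(w-u)=\max(x-u)$. Finally, $t$ is uniform on an interval
of length $\dtr(u,w)\leq D$.
\end{proof}

\begin{lemma}\label{lm:bias}
Let $z_1\leq\cdots\leq z_e$ be the sorted coordinates of $x-v^l$. Given
$U=\{l\}$, Algorithm~\ref{alg:old} returns a point of $H$ with probability at
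least $(z_e-z_2)/D$.
\end{lemma}
\begin{proof}
Here $u=z_1\odot v^l$. Apply Lemma~\ref{lm:old} to those $t$ with
$z_2\leq t+z_1\leq z_e$. The coordinates of $y-v^l$ are then the numbers
$\max(t+z_1,z_j)$, and those with $j=1,2$ coincide.
\end{proof}

\begin{example}[A Counterexample]\label{ex:triangle}
The vertices $v^1=(0,0,0)$, $v^2=(0,1,1)$ and $v^3=(0,0,1)$ generate the
ordinary triangle
\[
\cP=\{x\mid x_1\leq x_2\leq x_3\leq x_1+1\}.
\]
This is a full-dimensional polytrope with $D=1$ and $H=\partial\cP$. For
$l=1,2,3$, the gaps $z_3-z_2$ in Lemma~\ref{lm:bias} are
\[
x_3-x_2,\qquad x_1+1-x_3,\qquad x_2-x_1,
\]
and their sum is $1$. So from every $x\in\cP$, Algorithm 7 of \cite{YMB} moves
to $\partial\cP$ with probability at least $1/3$. A set $U$ and its complement
give the same move, so for three vertices Algorithm 8 is the same chain. After
any positive number of iterations, both algorithms therefore put mass at least
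$1/3$ on a set of area zero.
\end{example}

The argument for \cite[Theorem 3.21]{YMB} takes each $I_l(x)$ to be a singleton.
This fails on the boundary of a polytrope, and the example shows that the
boundary cannot be neglected.

\subsection{Vertex HAR Sampling with Straight Extrapolation}

For $x\in\cP$ and $I=I_U(x)$, the path $t\mapsto t\odot\pi_U(x)\oplus x$ of
Lemma~\ref{lm:old} leaves $x$ in the direction $\one_I$. We define the
\emph{chord} of $x$ to be
\[
C_U(x):=\{y\in\cP\cap(x+\R\one_I)\mid I_U(y)=I\}.
\]

\begin{algorithm}[H]
\caption{One iteration of vertex HAR with straight extrapolation}\label{alg:new}
\begin{algorithmic}
\State {\bf Input:} A point $x\in\cP$.
\State {\bf Output:} A random point $y\in\cP$.
\State Draw $U$.
\State If $I_U(x)=[e]$, set $y:=x$. Otherwise draw $y$ uniformly from $C_U(x)$.
\State \Return $y$.
\end{algorithmic}
\end{algorithm}

The next lemma computes the chord. It shows that an iteration takes $O(se)$
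operations, as before, and involves no rejection. For the proof of the theorem
we only need from it that the chord has positive length.

\begin{lemma}\label{lm:chord}
Let $x\in\cP$ and $I=I_U(x)\neq[e]$, and put $g^l:=x-\pi_l(x)$. Then
$C_U(x)=\{x+t\one_I\mid-\alpha\leq t<\beta\}$, where
\[
\alpha:=\min_{j\notin I}\ \max_{l:\,g^l_j=0}\ \min_{i\in I}g^l_i\geq0,
\qquad
\beta:=\min_{l\in U,\ j\notin I}g^l_j>0 .
\]
\end{lemma}
\begin{proof}
We have $\min g^l=0$, and $I_l(x+t\one_I)$ is the set of minimizers of
$g^l+t\one_I$. For $l\in U$ the zeros of $g^l$ lie in $I$. They remain the only
minimizers when $t<\beta$, while for $t\geq\beta$ some $l\in U$ has a minimizer
outside $I$. So $I_U(x+t\one_I)=I$ exactly when $t<\beta$.

For $0\leq t<\beta$ we have $x+t\one_I=t\odot\pi_U(x)\oplus x\in\cP$. For $t<0$,
by \eqref{eq:member}, the point $x+t\one_I$ lies in $\cP$ exactly when each
$j\notin I$ minimizes some $g^l+t\one_I$. Such a $j$ is a minimizer exactly when
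$g^l_j=0$ and $-t\leq\min_{i\in I}g^l_i$. This gives the condition
$t\geq-\alpha$.
\end{proof}

\begin{remark}
Suppose $s=e$ and $x\in\cP\setminus H$, and number the vertices so that
$I_l(x)=\{l\}$. With $u$ and $w$ as in Algorithm~\ref{alg:old}, we get $I=U$,
$\alpha=\min_{i\in U}(x-w)_i$ and $\beta=\min_{j\notin U}(x-u)_j$. Hence
$t\odot u\oplus w=x+t\one_U$ exactly for $-\alpha\leq t\leq\beta$. In this case,
which includes polytropes, Algorithm~\ref{alg:new} is Algorithm~\ref{alg:old}
restricted to the straight piece of the segment that contains $x$.
\end{remark}

\begin{proposition}\label{prop:stationary}
If the input $x$ of Algorithm~\ref{alg:new} has law $\mu$, then $(x,y)$ and
$(y,x)$ have the same law. In particular, $\mu$ is stationary.
\end{proposition}
\begin{proof}
Condition on $U$ and on $I=I_U(x)$. Then $x$ is uniform on the Borel set
$B=\{z\in\cP\mid I_U(z)=I\}$. If $I=[e]$, then $y=x$. Otherwise the chords of
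the points of $B$ are the intersections of $B$ with the lines parallel to
$\one_I$. By Fubini's theorem, given its line, $x$ is uniform on its chord. So,
given the line, $x$ and $y$ are independent and have the same law.
\end{proof}

\subsection{Convergence of the Samplers}

Both algorithms can raise a single coordinate, and this is the only move we
will use.

\begin{lemma}\label{lm:raise}
Let $x\in\cP$ and $b>0$, and suppose $I_l(x+b\one_i)=\{i\}$. Then either
algorithm moves from $x$ to $x+t\one_i$ with density at least $p/D$ for
$t\in[0,b]$.
\end{lemma}
\begin{proof}
With probability at least $p$ we draw $U=\{l\}$. For $0\leq t\leq b$ the
hypothesis gives $I_l(x+t\one_i)=\{i\}$. It also shows that $u=\pi_l(x)$
satisfies $u_i=x_i$ and $u_j+b<x_j$ for $j\neq i$. Hence
$x+t\one_i=t\odot u\oplus x\in\cP$. For Algorithm~\ref{alg:old}, apply
Lemma~\ref{lm:old}. For Algorithm~\ref{alg:new}, these points lie on $C_l(x)$,
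whose parameter $t$ ranges over an interval of length at most $D$.
\end{proof}

\begin{proposition}\label{prop:doeblin}
The kernel $K$ of either algorithm satisfies the hypothesis of
Theorem~\ref{thm:doeblin} on $\cP$.
\end{proposition}
\begin{proof}
Pick $z\in\cP\setminus H$. The sets $I_l(z)$ are singletons, and they cover
$[e]$ by \eqref{eq:member}. Number the vertices so that $I_i(z)=\{i\}$ for
$i\in[e]$. Both algorithms commute with translations and positive dilations. We
may therefore assume first that $z=0$, so that $v^i_i>v^i_j$ for $j\neq i$, and
then that $v^i_i>v^i_j+2$ for $j\neq i$. Consequently,
\begin{equation}\label{eq:low}
I_i(y)=\{i\}\qquad\text{whenever } y_i\leq\min(y)+2 .
\end{equation}
Let $D$ be the diameter after this dilation, and fix an integer $m>D+1$.

Given $x\in\cP$, let $k$ be a nearest point to $x$, in the Euclidean norm of
$\R^e$, among the integer vectors with coordinate sum $0$. Comparing $k$ with
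$k+\one_i-\one_j$ gives $(x-k)_i-(x-k)_j\leq1$ for all $i,j$. (This is the usual
description of the Voronoi cell of the lattice $A_{e-1}$ \cite{CS}.) After
adding a multiple of $\one$ to $x$, we thus have
\[
x\in k+[0,1]^e .
\]
Since $\min(k)\leq0$ and $\dtr(x,0)\leq D$, we also have $\max(k)\leq D+1<m$.

Let $i$ be the first index at which $k$ is smallest. By \eqref{eq:low},
Lemma~\ref{lm:raise} applies with $l=i$ and $b=k_i+2-x_i$. As $x_i\leq k_i+1$,
the measure $K(x,\cdot)$ dominates $p/D$ times the law of the following move:
\[
\text{replace $x_i$ by a uniform number in $[k_i+1,\,k_i+2]$.}
\]
The new point lies in $\cP$ and in $(k+\one_i)+[0,1]^e$, so we can repeat the
move with $k+\one_i$ in place of $k$.

The sequence of indices depends only on the initial $k$. After exactly $N:=em$
moves, $k$ has become $m\one$ and every coordinate has been replaced at least
once. The last values drawn for the $e$ coordinates are independent and uniform
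on $[m,m+1]$. Therefore $K^N(x,\cdot)\geq(p/D)^N\nu$, where $\nu$ is the image
in $\T$ of the uniform distribution on $[m,m+1]^e$. Neither $N$ nor $\nu$
depends on $x$.
\end{proof}

We can now prove the theorem announced in the introduction.

\begin{theorem}\label{thm:main}
Let $\cP\subset\T$ be a full-dimensional tropical polytope. Under either
algorithm, the law of the $n$-th iterate converges in total variation to a limit
that does not depend on the initial point $x_0\in\cP$. The convergence is
geometric and uniform in $x_0$.
\begin{enumerate}
\item[(a)] For Algorithm~\ref{alg:new}, the limit is the uniform distribution
$\mu$.
\item[(b)] For Algorithm~\ref{alg:old} with $e\geq3$, the limit gives positive
mass to the $\mu$-null set $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:doeblin} and Theorem~\ref{thm:doeblin}, each chain
converges in this way to its unique stationary distribution $\rho$.
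Proposition~\ref{prop:stationary} gives (a). For (b), Lemma~\ref{lm:bias} shows
that $K(x,H)>0$ for every $x\in\cP\setminus H$. If $\rho(H)$ were zero, we would
obtain $\rho(H)=\int_{\cP\setminus H}K(x,H)\,\rho(dx)>0$, a contradiction.
\end{proof}

\begin{remark}[Sampling from a Given Distribution]
Let $\varphi$ be a density with respect to $\mu$ that lies between two positive
constants. Apply the Metropolis filter to Algorithm~\ref{alg:new}: accept $y$
with probability $\min\{1,\varphi(y)/\varphi(x)\}$, and otherwise repeat $x$.
The symmetry in Proposition~\ref{prop:stationary} makes $\varphi\mu$ stationary.
The filtered kernel dominates $(\inf\varphi/\sup\varphi)K$, so it converges
geometrically to $\varphi\mu$ by Proposition~\ref{prop:doeblin} and
Theorem~\ref{thm:doeblin}.
\end{remark}

One might hope to save the original statement by running
Algorithm~\ref{alg:old} unchanged and discarding the samples on the boundary.
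Our last example rules this out.

\begin{example}[The Interior Is Also Biased]
In Example~\ref{ex:triangle}, use the barycentric coordinates $c_1=x_2-x_1$,
$c_2=x_3-x_2$ and $c_3=x_1+1-x_3$, with indices modulo $3$. For $U=\{1\}$ the
output is $(\tau,\max(\tau,x_2),x_3)$, with $\tau$ uniform on $[x_3-1,x_3]$. The
map $x\mapsto(x_2,x_3,x_1+1)$ permutes both the vertices and the $c_i$
cyclically, so it preserves the chain and its limit $\rho$. Thus an iteration
picks $i$ uniformly and spreads unit density over two pieces: the full chord on
which $c_i$ keeps its value, and the part of the edge $c_{i-1}=0$ on which $c_i$
is smaller than before.

Suppose $\rho=\theta\mu$ on the interior. Then $\theta>0$, since $\rho$
dominates a multiple of the measure $\nu$ in Proposition~\ref{prop:doeblin}.
Stationarity on the interior shows that the common law of the $c_i$ has a
density $f$ on $(0,1)$, and that $f(c_1)+f(c_2)+f(c_3)$ is constant almost
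everywhere. Stationarity on the open edge $c_{i-1}=0$ shows that $\rho$ has
density
\[
h(r)=\tfrac13\bigl(\rho(c_i>r)+\rho(c_{i-1}=0)\bigr)
\]
there, in the parameter $r=c_i$. Adding the contributions of the interior and of
two edges gives $f(r)=2\theta(1-r)+h(r)+h(1-r)$. So $f$ can be taken
continuously differentiable, with
\[
3f'(r)=-6\theta-f(r)+f(1-r).
\]
Since $f(c_1)+f(c_2)+f(c_3)$ is constant, so is $f'$. Setting $r=1/2$ gives
$f'=-2\theta$, and then the equation gives $f(r)=f(1-r)$. Hence $\theta=0$, a
contradiction.
\end{example}

\section{Conclusion}

As printed in \cite{YMB}, vertex HAR with extrapolation converges to a
non-uniform distribution on every full-dimensional tropical polytope of
dimension at least two. With straight chords it converges to the uniform
distribution on all of them, at the same order of cost per iteration.

We leave two questions aside. The rate given by Doeblin's condition is crude,
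and we prove no polynomial bound on the mixing time. We also do not treat
tropical polytopes of volume zero, for which uniformity has to be defined with
respect to a lower-dimensional measure.

\end{document}
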